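\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}

\title{\LARGE \bf Accuracy-Independent Gradient Complexity of\\ Discrete-time Static Output Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many policy gradients are needed to optimize the quadratic cost of static output feedback (SOF) for a linear system with $n$ states, $m$ inputs and $d$ outputs. Duan et al.\ showed that gradient descent finds an $\epsilon$-stationary point with $O(\epsilon^{-2})$ gradients. We remove the dependence on $\epsilon$ under the same hypotheses. For every plant, $O(n(m+d)+m^2)$ gradients from the initial sublevel set determine an exact minimizer over the connected component of stabilizing gains that contains the initial gain. For fixed $m$ and $d$, this count is optimal up to a constant factor. Polynomially many iterations of gradient descent itself, with random step sizes, determine an exact stationary point. We also reconstruct the whole gradient map with polynomially many exact operations, for every plant of bounded transfer rank and for almost every plant of any size. Finally, an $\epsilon$-independent count remains valid when the gradients have finite precision.
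\end{abstract}

\section{Introduction}

Policy gradient methods in reinforcement learning see the controlled system only through gradients of its cost. Each gradient has to be obtained from experiments or simulations, so the number of gradients is a basic measure of efficiency. Linear quadratic control is the standard setting in which to study it.

For state feedback, Fazel \emph{et al.} proved gradient dominance and global linear convergence \cite{fazel}. For static output feedback (SOF), the stabilizing gains may form a disconnected set, and the cost may have saddle points and several local minima \cite{fatkhullin}. The main theorem of Duan \emph{et al.} \cite[Theorem 1]{duan} treats discrete time. From a gain of cost $\alpha$, gradient descent with step size $\eta\le1/L$ stays in the initial sublevel set and finds an $\epsilon$-stationary point within $2\alpha/(\eta\epsilon^2)$ iterations. It converges linearly to the optimum if the output matrix is invertible.

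The exponent $2$ reappears for natural gradient and Gauss--Newton updates \cite{duan2} and in model-free analyses \cite{zhang}. Feng and Ni obtained $O(\epsilon^{-7/4}\log(1/\epsilon))$ in continuous time \cite{feng}. For general functions with Lipschitz higher derivatives, the optimal dimension-free exponent is $5/3$ with gradients \cite{guilty,zhou}, and $(k+1)/k$ with derivatives of order $k$ that are Lipschitz \cite{birgin,carmon}. All of these bounds diverge as $\epsilon\to0$. Under partial observation, none of them gives more than a local guarantee.

This paper shows that the gradient complexity of SOF does not depend on the accuracy. Put
\begin{equation}\label{eq.p}
p:=2n(m+d)+m(m+1)/2 .
\end{equation}
Our contributions are the following.
\begin{enumerate}
\item For every plant, $md(p+1)$ iterations of gradient descent with random step sizes determine an exact stationary point. Moreover, $p+2$ gradients from the initial sublevel set determine an exact minimizer over the initial component of stabilizing gains. Neither count involves $\epsilon$, $\alpha$ or any condition number. At least $n-d-1$ gradients are necessary.
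\item We give an algorithm that reconstructs the entire gradient map from polynomially many gradients and exact operations. It applies to every plant whose transfer matrix has bounded rank, and to almost every plant of any size.
\item With inexact gradients, the number of evaluations is still independent of $\epsilon$. Only the number of correct digits grows, linearly in $\log(1/\epsilon)$.
\end{enumerate}

These results concern gradient evaluations. They do not speed up the numerical minimization of a known model. The post-processing in 1) and 3) is finite but is not claimed to take polynomial time, which is the reason for 2).

Several tools are borrowed. That about as many random experiments as parameters identify a parametrized function goes back to Heintz and Schnorr \cite{heintz} and Sontag \cite{sontag}; robust versions appear in \cite{forbes}. Probing a rational function along lines is standard \cite{kaltofen}. Learning a polynomial with few independent derivatives follows \cite{ho,klivans}. What is new is the structure of the SOF cost that makes these tools apply, the argument along a descent trajectory, and the recovery of frequency responses from the poles of the gradient.

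Section \ref{sec.pre} fixes the setting. Section \ref{sec.prop} develops the properties of the cost, Section \ref{sec.conv} proves the complexity bounds, and Section \ref{sec.end} concludes.

\textbf{Notation:} $\|X\|$, $\|X\|_F$, $\sigma_{\min}(X)$ and $\rho(X)$ are the spectral norm, Frobenius norm, least singular value and spectral radius. We write $\langle X,Y\rangle=\Tr(X^\top Y)$. Transposes carry no conjugation. The normal rank of a rational matrix is its rank at a generic argument.

\section{Preliminaries}\label{sec.pre}

The system and the controller are
\begin{equation*}
x_{t+1}=Ax_t+Bu_t,\quad y_t=Cx_t,\quad u_t=-Ky_t,
\end{equation*}
with $x_t\in\RR^n$, $u_t\in\RR^m$ and $y_t\in\RR^d$. The stage cost is $x_t^\top Qx_t+u_t^\top Ru_t$, and $X_0=\mathbb{E}\,x_0x_0^\top$. A \emph{plant} is a tuple $\theta=(A,B,C,Q,R,X_0)$ in which $C$ has full row rank and $Q,R,X_0$ are positive definite. These are the hypotheses of \cite[Theorem 1]{duan}. Let $\mu=\sigma_{\min}(X_0)$.

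Put $A_K=A-BKC$, $Q_K=Q+C^\top K^\top RKC$ and $\KK=\{K:\rho(A_K)<1\}$. On $\KK$ the expected total cost is
\begin{equation*}
J(K)=\Tr(P_KX_0)=\Tr(Q_K\Sigma_K),
\end{equation*}
where
\begin{equation}\label{eq.lyap}
P_K=Q_K+A_K^\top P_KA_K,\quad \Sigma_K=X_0+A_K\Sigma_KA_K^\top .
\end{equation}
Fix $K_0\in\KK$ and let $\alpha=J(K_0)$. Let $\KK_\alpha=\{K\in\KK:J(K)\le\alpha\}$, and let $\KK_\circ$ be the connected component of $\KK$ that contains $K_0$. An upper bound on a cost always includes the assertion that the gain is stabilizing. Objects belonging to a second plant $\theta'$ are primed.

We use the following facts from \cite[Lemmas 1, 3--6, 9]{duan}. Every sublevel set of $J$ is compact. The Hessian has norm at most an explicit constant $L$ on $\KK_\alpha$. With $E_K=RKC-B^\top P_KA_K$,
\begin{equation}\label{eq.grad}
\nabla J(K)=2E_K\Sigma_KC^\top .
\end{equation}
For $K=K_0+\Delta\in\KK$ and $R_0=R+B^\top P_{K_0}B$,
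\begin{equation}\label{eq.diff}
\begin{aligned}
J(K)-J(K_0)={}&2\Tr(\Delta^\top E_{K_0}\Sigma_KC^\top)\\
&+\Tr(\Delta^\top R_0\Delta C\Sigma_KC^\top).
\end{aligned}
\end{equation}
Finally,
\begin{equation}\label{eq.bounds}
\begin{gathered}
\mu\|P_K\|\le J(K),\qquad \sigma_{\min}(Q)\Tr(\Sigma_K)\le J(K),\\
\mu\sigma_{\min}(R)\sigma_{\min}(C)^2\|K\|_F^2\le J(K).
\end{gathered}
\end{equation}

A method is given $K_0$, $L$ and $n$. It learns about the plant only by evaluating $\nabla J$ at stabilizing gains. An upper bound on $n$ is enough, since adding decoupled stable states changes $J$ by a constant. As in \cite{duan}, gradients are exact, except in Section \ref{sec.inexact}.

\begin{definition}
A plant of dimensions $n,m,d$ is \emph{consistent} if every evaluated gain stabilizes it and its gradients at these gains equal the observed ones.
\end{definition}

\emph{Random} coordinates are drawn independently from distributions with densities. Almost surely they are algebraically independent over any fixed finitely generated field. An \emph{operation} is an exact arithmetic operation, a comparison, a random draw, or the extraction of the roots of a univariate polynomial.

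\section{Gradient and Cost Properties}\label{sec.prop}

We first describe the gradient as a rational map. We then derive the properties of the cost on which the algorithms rest. Intermediate lemmas are collected in Appendix \ref{app.inter}.

\subsection{Rational Form of the Gradient}

\begin{lemma}[Degree bounds]\label{lem.rat}
Let $\delta(K)=\det(I-A_K\otimes A_K)$, which does not vanish on $\KK$. Then $\delta$ and $\delta J$ are polynomials in $K$ of degree at most $2n^2$, and $\Phi:=\delta^2\nabla J$ is polynomial of degree at most $\nu:=4n^2$. All three are polynomials of degree $O(n^2)$ in the entries of $\theta$.
\end{lemma}
\begin{proof}
Vectorize \eqref{eq.lyap} and apply Cramer's rule. The matrices $\delta\Sigma_K$, $\delta P_K$ and $\delta E_K$ are polynomial in $K$, of degrees at most $2n^2-2$, $2n^2$ and $2n^2+1$. Their degrees in $\theta$ are $O(n^2)$. Now use \eqref{eq.grad}.
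\end{proof}

Thus $J$ and $\nabla J$ extend rationally to complex gains. A plant has order $n^2$ entries, but the gradient can depend on far fewer numbers.

\begin{lemma}[Number of parameters]\label{lem.param}
For every plant stabilized by $K_0$, the rational map $\nabla J$ can be written with coefficients in a field generated over $\mathbb{Q}$ by the entries of $K_0$ and at most $p$ real numbers.
\end{lemma}
\begin{proof}
Write $A_0=A_{K_0}$, $S=\Sigma_{K_0}C^\top$ and $\Xi=\Sigma_K-\Sigma_{K_0}$. Then $\Sigma_KC^\top=S+\Xi C^\top$, and \eqref{eq.lyap} gives
\begin{equation}\label{eq.xi}
\begin{aligned}
\Xi={}&A_K\Xi A_K^\top-B\Delta S^\top A_0^\top-A_0S\Delta^\top B^\top\\
&+B\Delta CS\Delta^\top B^\top .
\end{aligned}
\end{equation}
Go through the columns $b$ of $[B\ S]$. For each one, append $b,A_0b,A_0^2b,\dots$ to a list until the next vector depends on those already listed. The resulting matrix $U$ has $n_1\le n$ independent columns. Its range is $A_0$-invariant and contains the columns of $[B\ S]$. Define
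\begin{gather*}
A_0U=U\tilde A,\quad B=U\tilde B,\quad S=U\tilde S,\\
\tilde C=CU,\quad \tilde E=E_{K_0}U .
\end{gather*}
Since $A_KU=U(\tilde A-\tilde B\Delta\tilde C)$, we have $\Xi=U\tilde\Xi U^\top$, where $\tilde\Xi$ is the unique solution of \eqref{eq.xi} for the tilded matrices. By \eqref{eq.diff}, $J(K)-J(K_0)$ is therefore a rational expression over $\mathbb{Q}$ in $\Delta,\tilde A,\tilde B,\tilde S,\tilde C,\tilde E$ and $R_0$.

By construction, $n_1$ of the $n_1+m+d$ columns of $[\tilde A\ \tilde B\ \tilde S]$ are coordinate vectors. The others contain at most $n(m+d)$ numbers. The matrices $\tilde C,\tilde E$ contain at most $n(m+d)$ more, and $R_0$ contains $m(m+1)/2$.
\end{proof}

\subsection{Cost Function Properties}

The first property is a version of the descent argument in \cite{duan}. It supplies a known region in which evaluations are safe.

\begin{lemma}[Descent ball]\label{lem.ball}
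Let $K\in\KK_\alpha$ and suppose that $\gamma:=\langle\nabla J(K),\Delta\rangle+\frac L2\|\Delta\|_F^2<0$. Then $[K,K+\Delta]\subset\KK_\alpha$ and $J(K+\Delta)\le J(K)+\gamma$. In particular, if $g=\nabla J(K_0)\ne0$, then
\begin{equation*}
\BB:=\{K:\|K-K_0+g/L\|_F<\|g\|_F/L\}\subset\KK_\alpha\cap\KK_\circ .
\end{equation*}
\end{lemma}
\begin{proof}
Let $t$ be the largest number in $[0,1]$ with $[K,K+t\Delta]\subset\KK_\alpha$. It exists by compactness, and it is positive because $\Delta$ is a descent direction. Taylor's theorem gives $J(K+t\Delta)\le J(K)+t\gamma<\alpha$. Maximality then forces $t=1$. At $K_0$, the condition $\gamma<0$ says that $K_0+\Delta\in\BB$.
\end{proof}

\begin{lemma}[Continuation]\label{lem.cont}
Let $\Gamma$ be a finite polygonal path in $\KK$ that starts in $\KK'$. If $\nabla J=\nabla J'$ on $\Gamma\cap\KK'$, then $\Gamma\subset\KK'$ and $J-J'$ is constant on $\Gamma$.
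\end{lemma}
\begin{proof}
Before the first exit from the open set $\KK'$, the difference $J-J'$ is constant. Hence $J'$ is bounded there, and the path stays in a compact subset of $\KK'$. So there is no exit.
\end{proof}

For the remaining properties, fix $\bar K\in\BB$ and put $\bar A=A_{\bar K}$ and $G(z)=C(zI-\bar A)^{-1}B$. Let $f$ be the Taylor polynomial of
\begin{equation*}
\Delta\mapsto J(\bar K+\Delta)-J(\bar K)
\end{equation*}
of degree $q:=2\nu+1$. It determines $\nabla J$ by Lemma \ref{lem.probe}, but it may have exponentially many monomials. The next lemma gives it a short description.

Call $z\in\CC\setminus\{0\}$ \emph{admissible} if neither $z$ nor $1/z$ is an eigenvalue of $\bar A$. For $M\in\CC^{d\times m}$, let $Y_0(M)=1$ and $Y_a(M)=\Delta(M\Delta)^{a-1}$ for $a\ge1$. Let $\mathcal F(M,M')$ be the following list of polynomials in $\Delta$: all products of an entry of $Y_a(M)$ and an entry of $Y_b(M')$ with $a+b\le q$.

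\begin{lemma}[Frequency expansion]\label{lem.freq}
Let $N=2n(q+1)+1$. For any distinct admissible $z_1,\dots,z_N$, the polynomial $f$ lies in the span of the lists $\mathcal F(G(z_j),G(1/z_j))$.
\end{lemma}
\begin{proof}
By Parseval's identity, $J(K)$ is the mean over $|z|=1$ of $\Tr(\mathcal T(1/z)^\top\mathcal T(z))$, where
\begin{equation*}
\mathcal T(z)=\begin{bmatrix}Q^{1/2}\\R^{1/2}KC\end{bmatrix}(zI-A_K)^{-1}X_0^{1/2}.
\end{equation*}
Let $K=\bar K+\Delta$, $\Omega=(zI-\bar A)^{-1}$ and $Y=\Delta(I+G\Delta)^{-1}$. The Woodbury identity gives
\begin{gather*}
(zI-A_K)^{-1}=\Omega-\Omega BYC\Omega,\\
\Delta C(zI-A_K)^{-1}=YC\Omega .
\end{gather*}
Hence $\mathcal T=T_1+T_2YT_3$, with $T_i$ independent of $\Delta$. The matrices $T_i$ and $G$ are proper, with denominator $\chi(z)=\det(zI-\bar A)$. For small $\Delta$, the series $Y=\sum_{a\ge1}(-1)^{a-1}Y_a(G)$ converges uniformly on the circle.

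Let $F(z,\Delta)$ be the sum of the terms of degrees $1,\dots,q$ in $\Delta$ of the integrand. Then $f$ is the mean of $F$, and $F(z,\cdot)$ lies in the span of $\mathcal F(G(z),G(1/z))$. As a function of $z$, every coefficient of $F$ has the form
\begin{equation*}
\frac{\pi(z)}{\big(\chi(z)\,z^n\chi(1/z)\big)^{q+1}},\qquad \deg\pi\le N-1 .
\end{equation*}
On this space of functions, the evaluations at $z_1,\dots,z_N$ form a basis of the linear functionals. So $f=\sum_jw_jF(z_j,\cdot)$ for some scalars $w_j$.
\end{proof}

When $G$ has large rank, we use Lemma \ref{lem.freq} by locating the matrices $G(z_j)$. They are visible at gains where two closed-loop eigenvalues have product one. Such gains are not stabilizing. They are reached by rational interpolation and are never applied to the plant.

\begin{definition}\label{def.reg}
Let $(A,B,C)$ be a possibly complex triple with transfer matrix $H(z)=C(zI-A)^{-1}B$. A \emph{simple resonance} is a point $(z,u,k)\in(\CC\setminus\{0\})\times\CC^m\times\CC^d$ such that:
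\begin{enumerate}
\item $z$ and $1/z$ are not eigenvalues of $A$, and $H(z)u$, $H(1/z)u$ are linearly independent;
\item $A-Buk^\top C$ has distinct eigenvalues $\lambda_1=z$, $\lambda_2=1/z$, $\lambda_3,\dots,\lambda_n$, and $\lambda_i\lambda_j=1$ only for $\{i,j\}=\{1,2\}$;
\item along $A-tBuk^\top C$, the product $\lambda_1\lambda_2$ has nonzero derivative at $t=1$.
\end{enumerate}
The triple is \emph{regular} if it has a simple resonance and $H(z)-H(1/z)$ has normal rank at least $3$.
\end{definition}

\begin{lemma}[Genericity]\label{lem.generic}
If $\min\{n,m,d\}\ge3$, the regular triples form a nonempty Zariski open set.
\end{lemma}

\begin{lemma}[Locating the frequency response]\label{lem.locate}
Suppose that $(\bar A,B,C)$ is regular. There is a randomized procedure that uses $(n+m)^{O(1)}$ operations and evaluations in $\BB$, and returns at most $2n^2$ affine subspaces of $\CC^{d\times m}$ of dimension at most two. For every fixed finite set $Z$, with probability one, one of these subspaces contains $G(z)$ and $G(1/z)$ for some admissible $z\notin Z$.
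\end{lemma}

The proofs are in Appendices \ref{app.generic} and \ref{app.locate}.

\section{Convergence Analysis}\label{sec.conv}

We now bound the number of gradient evaluations. We treat all plants first, and then turn to computation, precision and optimality.

\subsection{Exact Solutions from Finitely Many Gradients}

Consider the update
\begin{equation}\label{eq.gd}
K_{i+1}=K_i-\eta_i\nabla J(K_i),\qquad 0<\eta_i\le 1/L .
\end{equation}
By Lemma \ref{lem.ball}, $[K_i,K_{i+1}]\subset\KK_\alpha$ and
\begin{equation}\label{eq.dec}
J(K_{i+1})\le J(K_i)-\tfrac{\eta_i}{2}\|\nabla J(K_i)\|_F^2 .
\end{equation}

\begin{theorem}\label{thm.main}
For every plant and every $K_0\in\KK$, the following statements hold with probability one, with $p$ as in \eqref{eq.p}.

(a) Run \eqref{eq.gd} for $T=md(p+1)$ iterations with independent step sizes uniform on $[1/(2L),1/L]$, and record the gradients at $K_0,\dots,K_T$. Then every consistent plant generates the same further iterates as the true plant, for all further step sizes in $(0,1/L]$. Moreover, some gain $\hat K$ is stabilizing, stationary and no more costly than $K_T$ for all consistent plants at once. In particular, every such gain satisfies
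\begin{equation*}
\nabla J(\hat K)=0,\qquad J(\hat K)\le J(K_T).
\end{equation*}

(b) Suppose that $\nabla J(K_0)\ne0$. Evaluate the gradient at $K_0$ and at $p+1$ random gains in $\BB\subset\KK_\alpha$. Then every consistent plant has $\KK_\circ'=\KK_\circ$, and $J'-J$ is constant on this set. Hence any minimizer $\hat K$ of $J'$ over $\KK'_\circ$ satisfies
\begin{equation*}
J(\hat K)=\min_{K\in\KK_\circ}J(K).
\end{equation*}
\end{theorem}

\begin{proof}
Let $\FF_0$ be the field generated by the entries of $\theta$ and $K_0$. We work on the almost sure event that the random numbers are algebraically independent over $\FF_0$. This event does not involve any other plant.

Let $\theta'$ be consistent. By Lemma \ref{lem.param}, $\nabla J-\nabla J'$ has coefficients in a field $\FF\supset\FF_0$ of transcendence degree at most $p$ over $\FF_0$. Write its entries in lowest terms over $\FF$, and let $\Psi$ be the matrix of numerators. Coprime polynomials remain coprime over $\RR$, so the denominators divide $(\delta\delta')^2$. Therefore, for $K\in\KK\cap\KK'$,
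\begin{equation}\label{eq.psi}
\nabla J(K)=\nabla J'(K)\iff\Psi(K)=0 .
\end{equation}

We begin with (b). If $\Psi\not\equiv0$, each random gain satisfies a nontrivial polynomial equation over $\FF$. The field generated by $\FF$ and these gains then has transcendence degree at most
\begin{equation*}
p+(p+1)(md-1)<(p+1)md
\end{equation*}
over $\FF_0$. This contradicts algebraic independence, so $\Psi\equiv0$. Connected open sets are polygonally connected. Applying Lemma \ref{lem.cont} to paths from $K_0$, with the two plants in either order, proves (b). The minimum is attained because sublevel sets are compact.

For (a), note that $\FF(\eta_0,\dots,\eta_{T-1})$ has transcendence degree at least $T-p$ over $\FF$. Split the step sizes into $p+1$ consecutive blocks of length $md$. Transcendence degrees add in towers. Hence some block $\eta_i,\dots,\eta_{i+md-1}$ is algebraically independent over $\FF_1:=\FF(\eta_0,\dots,\eta_{i-1})$. The entries of $K_i$ lie in $\FF_1$.

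Define rational maps of complex variables $s_1,s_2,\dots$ by
\begin{equation*}
\varphi_0=K_i,\qquad\varphi_{j+1}=\varphi_j-s_{j+1}\nabla J(\varphi_j).
\end{equation*}
Let $V_j\subset\CC^{m\times d}$ be the Zariski closure of the image of $\varphi_j$. It is irreducible and contains $K_i$, so $\delta\ne0$ on a dense subset of it. Also, $V_{j+1}$ is the closure of
\begin{equation*}
\{X-s\nabla J(X):X\in V_j,\ \delta(X)\ne0,\ s\in\CC\}.
\end{equation*}
Thus $V_j\subset V_{j+1}$, and after one equality the sequence is constant. Each strict inclusion raises the dimension, so $V_{md}=V_{md+1}$. Consequently $V_{md}$ contains every segment of every run of \eqref{eq.gd} that starts at $K_i$.

The rational function $\Psi\circ\varphi_{md}$ has coefficients in $\FF_1$. Its value at the chosen block is $\Psi(K_{i+md})=0$. It therefore vanishes identically, and $\Psi=0$ on $V_{md}$. By \eqref{eq.psi} and Lemma \ref{lem.cont}, every continuation of the true run stays in $\KK'$. Along it, the two gradients agree and $J-J'$ is constant. This proves the first claim.

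Now continue the true run with step size $1/L$, and let $\hat K\in\KK_\alpha$ be an accumulation point. It does not depend on $\theta'$. By \eqref{eq.dec} the gradients tend to zero. For every consistent plant, the continued iterates lie in the compact set $\{J'\le J'(K_T)\}$. So $\hat K$ lies in this set, and $\nabla J'(\hat K)=0$.
\end{proof}

Consistency, stability and stationarity are semialgebraic conditions. Both outputs can therefore be computed from the recorded gradients, by quantifier elimination and decomposition into connected components \cite{bpr}.

In (b), $\hat K$ is globally optimal whenever $\KK$ is connected. It is also globally optimal when $C$ is invertible, by gradient dominance \cite[Lemma 7]{duan}. Thus both the factor $\epsilon^{-2}$ and the logarithmic factor in \cite[Theorem 1]{duan} disappear from the evaluation count. If $\nabla J(K_0)=0$, then $K_0$ is already stationary, and (b) holds with any open ball in $\KK_\circ$ in place of $\BB$.

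\subsection{Reconstruction with Polynomial Work}

The next theorem avoids the search for a consistent plant.

\begin{theorem}\label{thm.poly}
Suppose that $\nabla J(K_0)\ne0$, and let $r\le\min\{m,d\}$ be the normal rank of $C(zI-A)^{-1}B$. There is a randomized algorithm that evaluates gradients only in $\BB$ and, with probability one, outputs a routine that returns $\nabla J(K)$ for every $K\in\KK$ without further evaluations. The numbers of evaluations, of operations, and of operations per call of the routine are at most

(a) $(n+m)^{O(r^2+1)}$ for every plant;

(b) $(n+m)^{O(1)}$ if $(A,B,C)$ is regular.

\noindent In particular, for all $n,m,d$, one polynomial bound holds for all $(A,B,C)$ outside a proper algebraic set and all $Q,R,X_0$.
\end{theorem}

\begin{proof}
Choose $\bar K$ at random in $\BB$. By Lemma \ref{lem.probe}, we can evaluate $f$ and $\nabla f$ anywhere at polynomial cost, and it suffices to produce a routine for $f$.

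(a) Feedback preserves normal rank, so $G$ has rank at most $r$ at every admissible point. If $M=M_1M_2$ with $M_1\in\CC^{d\times r}$ and $M_2\in\CC^{r\times m}$, then for $a\ge2$
\begin{equation*}
Y_a(M)=\Delta M_1\,(M_2\Delta M_1)^{a-2}\,M_2\Delta .
\end{equation*}
Hence $\mathcal F(G(z),G(1/z))$ lies in the span of the products $\pi_1\pi_2$ of the following kind. The factor $\pi_1$ has degree at most $4$ in $\Delta$, and $\pi_2$ has degree at most $q$ in $2r^2$ linear forms that depend only on $z$. This span is invariant under translations of $\Delta$. By Lemma \ref{lem.freq}, the space $\mathcal S$ spanned by all translates of $f$ has dimension
\begin{equation*}
s\le N(md+1)^4(q+1)^{2r^2}.
\end{equation*}
Being finite-dimensional and translation invariant, $\mathcal S$ is closed under differentiation.

Draw random matrices $U_i,W_j\in\RR^{m\times d}$. Almost surely the translates $f(\cdot+W_j)$, $j\le s$, form a basis of $\mathcal S$. Indeed, a translate lies in a given proper subspace of $\mathcal S$ only for $W_j$ in a proper algebraic set. It follows that $H_k=[f(U_i+W_j)]_{i,j\le k}$ is almost surely invertible for $k\le s$. It is singular for $k=s+1$, so the algorithm finds $s$ by increasing $k$.

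In this basis, the coordinates of $f$ and the matrix of the partial derivative $\partial_e$ in the entry $e$ of $\Delta$ are
\begin{equation*}
v=H_s^{-1}[f(U_i)]_i,\qquad N_e=H_s^{-1}[\partial_ef(U_i+W_j)]_{i,j}.
\end{equation*}
With $w=[f(W_j)]_j$, Taylor's formula gives the routine
\begin{equation*}
f(\Delta)=\sum_{k=0}^q\frac1{k!}\,w^\top\Big(\sum_e\Delta_eN_e\Big)^kv .
\end{equation*}

(b) By Lemma \ref{lem.generic}, the gains $K$ for which $(A_K,B,C)$ is regular form a Zariski open set containing $0$. So $(\bar A,B,C)$ is regular almost surely. Run the procedure of Lemma \ref{lem.locate} $N$ times. We obtain at most $2n^2N$ affine spaces of dimension at most two. Almost surely there are distinct admissible $z_1,\dots,z_N$ such that each pair $G(z_j),G(1/z_j)$ lies in one of them. The algorithm need not know the $z_j$, or which spaces are the useful ones.

Let $\mathcal M$ be one of the spaces. Each member of $\mathcal F(M,M')$ is a polynomial of degree at most $q$ in the affine coordinates of $(M,M')\in\mathcal M\times\mathcal M$, of which there are at most four. It is therefore a linear combination of its values on a grid of at most $(q+1)^4$ pairs. Collect the lists $\mathcal F$ over the grids of all the spaces. This gives polynomially many explicit polynomials, each computable with polynomial work. By Lemma \ref{lem.freq}, their span contains $f$.

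Take as many random points as there are polynomials. Evaluation at these points is almost surely injective on the span, because each point lowers the dimension of a nonzero kernel. Solving one linear system therefore expresses $f$ in terms of the collected polynomials.

To obtain a single algorithm, interleave (a) and (b), and accept a candidate if it agrees with $f$ at a new random point. A wrong candidate is rejected almost surely. The last assertion follows from (a) when $\min\{m,d\}\le2$. Otherwise it follows from (b) and Lemma \ref{lem.generic}, since $d\le n$.
\end{proof}

After the reconstruction, the iterates of \cite[Theorem 1]{duan}, or of any other gradient method, can be generated exactly with polynomial work per step. An $\epsilon$-stationary point then costs $(n+m)^{O(1)}$ evaluations and $(n+m)^{O(1)}(1+\alpha L/\epsilon^2)$ operations for the plants in the last assertion of Theorem \ref{thm.poly}. The exponents are large, and we make no claim of numerical stability.

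\subsection{Inexact Gradients}\label{sec.inexact}

An $\epsilon$-independent count does not require exact gradients. Let $\kappa\ge\max\{2,n,m\}$ be known. Call a plant \emph{$\kappa$-bounded} if its six matrices have norm at most $\kappa$, the least singular values of $C,Q,R,X_0$ are at least $1/\kappa$, and $J(K_0)\le\kappa$.

\begin{theorem}\label{thm.inexact}
There are absolute constants $c_1,c_2,c_3$ with the following property. Let the plant be $\kappa$-bounded, and let $\epsilon,\beta\in(0,1)$. Evaluate the gradient at
\begin{equation*}
\big\lceil c_2\big((n+m)^2\log(2n)+\log(1/\beta)\big)\big\rceil
\end{equation*}
independent uniform points of $\BB_1=\{\|K-K_0\|_F\le\kappa^{-c_1}\}$, with arbitrary errors of Frobenius norm at most $\tau=\epsilon\kappa^{-c_3n^2}$. All these gains have cost at most $\alpha+1$. With probability at least $1-\beta$, the answers determine a gain $\hat K\in\KK$ such that
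\begin{equation*}
\|\nabla J(\hat K)\|_F\le\epsilon,\qquad J(\hat K)\le J(K)+\epsilon
\end{equation*}
for all $K$ in the component of $\KK_\alpha$ that contains $K_0$.
\end{theorem}

\begin{proof}
Consider any $\kappa$-bounded plant and any $K$ with $J(K)\le2\kappa$. By \eqref{eq.bounds}, $\|P_K\|$ and $\Tr(\Sigma_K)$ are at most $2\kappa^2$, and $\|K\|_F^2\le2\kappa^5$. So $\|\nabla J(K)\|_F\le\kappa^{c_1}$ for an absolute $c_1$. Testing the first equation of \eqref{eq.lyap} on an eigenvector gives $1-\rho(A_K)^2\ge1/(2\kappa^3)$. Since $\delta=\prod_{i,j}(1-\lambda_i\lambda_j)$ over the eigenvalues of $A_K$,
\begin{equation}\label{eq.delta}
(2\kappa^3)^{-n^2}\le|\delta(K)|\le2^{n^2}.
\end{equation}
By the gradient bound and compactness of sublevel sets, the cost rises by at most one along any radius of $\BB_1$. Hence these estimates hold on $\BB_1$ for every $\kappa$-bounded plant.

For a $\kappa$-bounded $\theta'$, put $\Theta=\Phi\delta'^2-\Phi'\delta^2$. The set of $K\in\BB_1$ with $\|\nabla J-\nabla J'\|_F>2\tau$ is
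\begin{equation*}
\mathcal E_{\theta'}=\{K\in\BB_1:\|\Theta\|_F^2>4\tau^2(\delta\delta')^4\}.
\end{equation*}
Sets defined by one polynomial inequality of degree $k$ in $l$ parameters have VC dimension $O(l\log(2k))$ \cite{goldberg}. Here $l=O((n+m)^2)$ and $k=O(n^2)$. For a class of VC dimension $v$, a sample of size $O(v+\log(1/\beta))$ meets every member of measure at least $1/2$, with probability at least $1-\beta$ \cite{blumer}. We choose $c_2$ accordingly and work on this event.

Choose any $\kappa$-bounded $\theta'$ whose gradients match all answers within $\tau$. The true plant is one such choice. Then $\mathcal E_{\theta'}$ contains no sample, so $\|\Theta\|_F\le2\tau16^{n^2}$ on at least half of $\BB_1$. Lemma \ref{lem.remez} and \eqref{eq.delta} give
\begin{equation}\label{eq.close}
\|\nabla J-\nabla J'\|_F\le\tau\kappa^{O(n^2)}\quad\text{wherever } J,J'\le2\kappa .
\end{equation}
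Let $e=(J-J(K_0))-(J'-J'(K_0))$. Integrating \eqref{eq.close} shows that $|e|\le\tau\kappa^{O(n^2)}$ on $\BB_1$. Apply Lemma \ref{lem.remez} to the polynomial $e\delta\delta'$ and use \eqref{eq.delta} again. For $c_3$ large enough, we conclude that $|e|$ and $\|\nabla J-\nabla J'\|_F$ are at most $\epsilon/2$ wherever $J,J'\le2\kappa$.

Let $\mathbb W$ be the component of $\{J'\le J'(K_0)+1\}$ that contains $K_0$. Its subset on which $J\le\alpha+2$ is closed and contains $K_0$. Since $\alpha+2\le2\kappa$, the bound on $e$ gives $J\le\alpha+3/2$ on this subset. So the subset is also open in $\mathbb W$, and it equals $\mathbb W$. In the same way, $J'\le J'(K_0)+1/2$ on the component of $\KK_\alpha$ that contains $K_0$. That component therefore lies in $\mathbb W$.

Let $\hat K$ minimize $J'$ over $\mathbb W$. It is an interior point, so $\nabla J'(\hat K)=0$. Both conclusions follow from the two bounds by $\epsilon/2$ on $\mathbb W$.
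\end{proof}

Thus $\log_2(1/\epsilon)+O(n^2\log\kappa)$ correct bits per gradient entry are enough.

\subsection{Influence of the State Dimension}

Our counts grow with $n$. So does the bound $2\alpha/(\eta\epsilon^2)$, because $\alpha\ge n\mu\sigma_{\min}(Q)$. For exact solutions this growth cannot be avoided.

\begin{proposition}\label{prop.lower}
Let $n\ge d+2$. Suppose that a randomized method uses at most $T$ gradient evaluations and returns a stationary point with positive probability on every plant of dimensions $n,m,d$. Then $T\ge n-d-1$.
\end{proposition}
\begin{proof}
Let $k=n-d$ and $x=(y,h)\in\RR^d\times\RR^k$, with output $y$. Take the dynamics
\begin{equation*}
y_{t+1}=u_t^{(1)}e_1,\qquad h_{t+1}=(h_t^{(2)},\dots,h_t^{(k)},0)
\end{equation*}
and the stage cost $\|y\|^2+\|h\|^2+y^{(1)}h^{(1)}+\|u\|^2$. Let $X_0$ be the identity, except that $\mathbb E\,y_0^{(1)}h_0^{(j+1)}=c_j$ for $1\le j<k$. Draw $c$ uniformly from the ball $\|c\|\le1/2$. Take $K_0=0$ and one constant $L$ valid for all $c$.

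A gain is stabilizing exactly when $a=K_{11}$ satisfies $|a|<1$. Up to a constant, its cost is
\begin{equation*}
\|K\|_F^2+\frac{\|K^\top e_1\|^2(1+\|Ke_1\|^2)}{1-a^2}+\sum_{j=1}^{k-1}c_j(-a)^j .
\end{equation*}
Let $\pi_c(a)$ be the derivative of the last sum. An evaluation reveals nothing about $c$ except $\pi_c(a)$. At a stationary point all entries other than $a$ vanish, and $\pi_c(a)=-4a/(1-a^2)^2$.

Suppose that $T\le k-2$. The evaluations and the output then involve at most $k-1$ values of $a$. The values of $\pi_c$ at up to $k-1$ distinct points are linearly independent functionals of $c$. So, when a value $a$ is first used, $\pi_c(a)$ has a density given the past. It equals $-4a/(1-a^2)^2$ with probability zero. Hence the method fails almost surely for almost every $c$.
\end{proof}

For fixed $m$ and $d$, the number of gradients needed for an exact stationary point is therefore $\Theta(n)$. For $m=d=1$ it lies between $n-2$ and $4n+3$.

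\section{Conclusion}\label{sec.end}

We have shown that the number of gradients needed for discrete-time SOF control is bounded in terms of the dimensions alone. The bound holds for every plant, uses only gains from the initial sublevel set, and yields a minimizer over the whole initial component. Its order is optimal for fixed gain size, and a version of it holds in finite precision. For plants of bounded transfer rank and for regular plants, the gradient map can also be reconstructed with polynomial work. We have not proved such a reconstruction for the remaining plants, nor determined the optimal dependence on $m$ and $d$.

\appendix

\subsection{Intermediate Lemmas}\label{app.inter}

\begin{lemma}\label{lem.probe}
For any $\Delta\in\CC^{m\times d}$, one can compute $f(\Delta)$, $\nabla f(\Delta)$ and the rational function $t\mapsto\nabla J(\bar K+t\Delta)$ from $(2\nu+1)^2$ evaluations in $\BB$ and polynomially many operations. Conversely, for any $K\in\KK$, one can compute $\nabla J(K)$ from polynomially many values of $f$ and operations.
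\end{lemma}
\begin{proof}
By Lemma \ref{lem.rat}, each entry of $\nabla J(\bar K+t\Delta)$ is a quotient $\phi=\pi/\omega$ of polynomials of degree at most $\nu$. Here $\omega$ does not vanish at stabilizing gains. Given $2\nu+1$ values of $\phi$ at such gains, or its first $2\nu+1$ Taylor coefficients at $0$, impose the corresponding linear conditions $\hat\pi=\phi\hat\omega$ on a nonzero pair of polynomials of degree at most $\nu$. Then $\hat\pi\omega-\pi\hat\omega$ has $2\nu+1$ zeros, counted with multiplicity, and so vanishes. Thus $\hat\pi/\hat\omega=\phi$.

For real $\Delta$, the line meets $\BB$ in an interval, and $2\nu+1$ evaluations suffice. Let $g_j(\Delta)$ be the coefficient of $t^j$ in $\nabla J(\bar K+t\Delta)$. It is a homogeneous polynomial of degree $j$ in $\Delta$. For $\Delta=\Delta_1+\mathrm i\Delta_2$ and $j\le2\nu$, interpolate $g_j(\Delta_1+s\Delta_2)$ from $2\nu+1$ real values of $s$, and set $s=\mathrm i$. These coefficients give the rational function. They also give
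\begin{equation*}
\nabla f(\Delta)=\sum_{j=0}^{2\nu}g_j(\Delta),\qquad f(\Delta)=\sum_{j=0}^{2\nu}\frac{\langle g_j(\Delta),\Delta\rangle}{j+1}.
\end{equation*}

Conversely, let $\Delta=K-\bar K$. Univariate interpolation of $f$ gives its partial derivatives at any point, and then the polynomial $t\mapsto\nabla f(t\Delta)$. Its coefficients are $g_0(\Delta),\dots,g_{2\nu}(\Delta)$. Recover the rational function, cancel common factors, and set $t=1$.
\end{proof}

\begin{lemma}\label{lem.remez}
In the setting of Theorem \ref{thm.inexact}, let a scalar or matrix polynomial of degree $k\le8n^2$ have Frobenius norm at most $b$ on half of the volume of $\BB_1$. Then its norm is at most $b\kappa^{O(n^2)}$ on $\{\|K\|_F^2\le2\kappa^5\}$.
\end{lemma}
\begin{proof}
Pairing with a unit matrix reduces the claim to a scalar polynomial $\pi$. For a convex body $V\subset\RR^l$ and a measurable $E\subset V$, the Remez-type inequality of \cite{brudnyi} gives
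\begin{equation*}
\sup_V|\pi|\le\big(4l\,{\rm vol}(V)/{\rm vol}(E)\big)^k\sup_E|\pi| .
\end{equation*}
So $|\pi|\le(8md)^kb$ on $\BB_1$. By Chebyshev's growth bound on lines through $K_0$, enlarging the radius by a factor $\lambda\ge1$ multiplies the supremum by at most $(2\lambda)^k$. Here $md\le\kappa^2$, and $\lambda=\kappa^{O(1)}$ suffices.
\end{proof}

\subsection{Proof of Lemma \ref{lem.generic}}\label{app.generic}
\begin{proof}
The triples with a simple resonance form a constructible set, by Chevalley's theorem. This set is also open in the Euclidean topology. Indeed, after a small perturbation, condition 3) and the implicit function theorem let us rescale $k$ to restore $\lambda_1\lambda_2=1$, and the other conditions are open. A constructible set that is Euclidean open is Zariski open.

To see that it is nonempty, let $\Lambda={\rm diag}(2,\frac12,\lambda_3,\dots,\lambda_n)$ with distinct $\lambda_i\in(0,\frac14)$. Take $u=e_1$ and $k=e_1$. Let the first column of $B$ and the first row of $C$ consist of ones, and let the first two columns of $C$ be independent. Put $A=\Lambda+\mathbf 1\mathbf 1^\top$, so that $A-Buk^\top C=\Lambda$. Then
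\begin{equation*}
\det(zI-A)=\prod_i(z-\lambda_i)-\sum_i\prod_{j\ne i}(z-\lambda_j)
\end{equation*}
does not vanish at $2$ or $\frac12$. Moreover, $H(2)u=-Ce_1$ and $H(\frac12)u=-Ce_2$. The derivative in 3) equals $-5/2$. So $(2,u,k)$ is a simple resonance.

The rank condition is Zariski open as well. It holds for $A=0$ and ${\rm rank}(CB)\ge3$, where $H(z)-H(1/z)=(1/z-z)CB$. Two nonempty Zariski open sets intersect.
\end{proof}

\subsection{Proof of Lemma \ref{lem.locate}}\label{app.locate}
\begin{proof}
Write $G_1=G(z)$, $G_2=G(1/z)$ and $D=G_1-G_2$.

\emph{Step 1: good points.} Let $\mathcal Z$ be the set of $(z,u,k)$ such that $z$ is admissible, $G_1u$ and $G_2u$ are independent, and
\begin{equation}\label{eq.leaf}
k^\top G_1u=k^\top G_2u=-1 .
\end{equation}
Equation \eqref{eq.leaf} says that $z$ and $1/z$ are eigenvalues of $\bar A-Buk^\top C$. The set $\mathcal Z$ is an affine bundle with fibers of dimension $d-2$ over a Zariski open subset of $\CC^{1+m}$. So it is irreducible, of dimension $m+d-1$. By regularity, the simple resonances form a nonempty Zariski open subset of it.

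At a simple resonance, let $r_i,l_i$ be right and left eigenvectors of $A_K$ with $l_i^\top r_i=1$, chosen holomorphically for $K$ near $\bar K+uk^\top$. Solving \eqref{eq.lyap} in this basis gives
\begin{equation}\label{eq.modal}
J=\sum_{i,j}\frac{(r_i^\top Q_Kr_j)(l_i^\top X_0l_j)}{1-\lambda_i\lambda_j}=\frac{h}{1-\lambda_1\lambda_2}+h_0,
\end{equation}
where $h=2(r_1^\top Q_Kr_2)(l_1^\top X_0l_2)$ and $h_0$ is holomorphic. At the resonance itself, for $i=1,2$,
\begin{equation}\label{eq.vec}
r_i\propto(\lambda_iI-\bar A)^{-1}Bu,\quad l_i^\top\propto k^\top C(\lambda_iI-\bar A)^{-1}.
\end{equation}
In particular, the value of $h$ there is a rational function on $\mathcal Z$.

The points with $|z|=1$ and real $u,k$ are Zariski dense in $\mathcal Z$. Indeed, such pairs $(z,u)$ are dense in the base. Over them the two equations \eqref{eq.leaf} are conjugate, so real $k$ are dense in the fiber. At a simple resonance of this kind, we can take $r_2,l_2$ conjugate to $r_1,l_1$. Then $h>0$, because $Q_K$ and $X_0$ are positive definite. Thus $h\not\equiv0$ for every choice of the weights.

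Call a simple resonance \emph{good} if $h\ne0$, ${\rm rank}(D)\ge3$ and $D^\top k\ne0$. The last condition holds generically, since $k$ ranges over an affine space of codimension two while $\ker D^\top$ has codimension at least three. So the good points form a nonempty Zariski open subset of $\mathcal Z$.

\emph{Step 2: finding a good point.} The map $(z,u,k,s)\mapsto(u,sk)$ from $\mathcal Z\times\CC$ to $\CC^{m+d}$ is dominant, by condition 3) and the implicit function theorem. Both spaces have dimension $m+d$. The points of $\mathcal Z$ that are not good, or that have $z\in Z$, form a proper closed subset. Their image therefore has smaller dimension. Hence, for random real $u,v$, there is almost surely a good point $(z,u,tv)$ with $z\notin Z$.

By Step 3 below, this $t$ is a pole of $t\mapsto\nabla J(\bar K+tuv^\top)$. The procedure computes this function by Lemma \ref{lem.probe}, and attempts Steps 3 and 4 at each of its at most $2n^2$ poles. It discards any attempt that breaks down or does not return an affine space of dimension at most two. It remains to analyze the attempt at a good point.

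\emph{Step 3: reading a pole.} We have $\nabla\lambda_i=-(B^\top l_i)(Cr_i)^\top$. At a good point, \eqref{eq.modal}, \eqref{eq.vec} and condition 3) give
\begin{equation*}
\lim_{t\to1}(t-1)^2\nabla J(\bar K+tuk^\top)=\sum_{i=1}^2\gamma_i(G_i^\top k)(G_iu)^\top
\end{equation*}
with $\gamma_1\gamma_2\ne0$. The vectors $G_1^\top k$ and $G_2^\top k$ are distinct, and both pair with $u$ to give $-1$. So they are independent, and the limit has rank two. Its row space is spanned by $G_1u,G_2u$, and its column space by $G_1^\top k,G_2^\top k$.

Let $\ell$ be the affine line through $G_1$ and $G_2$. The line $\ell u$ consists of the vectors $y$ in the row space with $k^\top y=-1$. The line $\ell^\top k$ consists of the vectors $w$ in the column space with $u^\top w=-1$. By Lemma \ref{lem.probe}, both lines can be computed without knowing $z$.

\emph{Step 4: moving at fixed $z$.} From these lines, compute
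\begin{align*}
\mathcal K&=\{k':k'^\top y=-1\text{ for all }y\in\ell u\},\\
\mathcal U&=\{u':w^\top u'=-1\text{ for all }w\in\ell^\top k\}.
\end{align*}
The points $(z,u,k')$ and $(z,u',k)$ satisfy \eqref{eq.leaf}. Goodness is a Zariski open condition on each of these affine families, and it holds at $(z,u,k)$. So random members are good almost surely. Draw $md$ random $k'\in\mathcal K$ and $md$ random $u'\in\mathcal U$, and obtain $\ell^\top k'$ and $\ell u'$ from Step 3. Return the affine space
\begin{equation*}
\mathcal M=\{M:M^\top k'\in\ell^\top k',\ Mu'\in\ell u'\text{ for all samples}\}.
\end{equation*}
It contains $G_1$ and $G_2$. Its directions $X$ are the solutions of
\begin{equation}\label{eq.wedge}
X^\top k'\wedge D^\top k'=0,\qquad Xu'\wedge Du'=0
\end{equation}
at the samples. A new sample almost surely lowers the dimension of the solution space, unless that space already satisfies the corresponding identity on the whole family. Hence \eqref{eq.wedge} holds for all $k'\in\mathcal K$ and $u'\in\mathcal U$. By homogeneity and continuity, it holds on the hyperplanes $k'^\top Du=0$ and $k^\top Du'=0$, respectively.

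On these hyperplanes $D^\top$ and $D$ have rank at least two. If linear maps satisfy $Xv\wedge Dv=0$ for all $v$ and $D$ has rank at least two, then $X$ is a multiple of $D$. To see this, compare the multipliers at $v$, $w$ and $v+w$ when $Dv$ and $Dw$ are independent. We conclude that
\begin{equation*}
X=sD+(Du)a^\top=s'D+b\,(k^\top D)
\end{equation*}
for some scalars $s,s'$ and vectors $a,b$. Since ${\rm rank}(D)\ge3$, we have $s=s'$. Then $(Du)a^\top=b\,(k^\top D)$, and this matrix is a multiple of $Duk^\top D$. So $X$ lies in the span of $D$ and $Duk^\top D$, and $\dim\mathcal M\le2$.

The procedure calls Lemma \ref{lem.probe} $O(n^2md)$ times. Its remaining work is univariate root extraction and linear algebra of polynomial size.
\end{proof}

\begin{thebibliography}{99}

\bibitem{fazel} M. Fazel, R. Ge, S. M. Kakade, and M. Mesbahi, ``Global convergence of policy gradient methods for the linear quadratic regulator,'' in \emph{Proc. ICML}, 2018.

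\bibitem{fatkhullin} I. Fatkhullin and B. Polyak, ``Optimizing static linear feedback: Gradient method,'' \emph{SIAM J. Control Optim.}, vol. 59, 2021.

\bibitem{duan} J. Duan, J. Li, S. E. Li, and L. Zhao, ``Optimization landscape of gradient descent for discrete-time static output feedback,'' arXiv:2109.13132, 2021.

\bibitem{duan2} J. Duan, J. Li, X. Chen, K. Zhao, S. E. Li, and L. Zhao, ``Optimization landscape of policy gradient methods for discrete-time static output feedback,'' arXiv:2310.19022, 2023.

\bibitem{zhang} A. Zhang, M. Chi, X. Wang, and L. Ye, ``Model-free output feedback stabilization via policy gradient methods,'' arXiv:2601.19284, 2026.

\bibitem{feng} L. Feng and Y.-H. Ni, ``Accelerated optimization landscape of linear-quadratic regulator,'' arXiv:2307.03590, 2023.

\bibitem{guilty} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Convex until proven guilty: Dimension-free acceleration of gradient descent on non-convex functions,'' in \emph{Proc. ICML}, 2017.

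\bibitem{zhou} D. Zhou, ``Sharp first-order lower bounds for higher-order smooth nonconvex optimization,'' arXiv:2606.05438, 2026.

\bibitem{birgin} E. G. Birgin, J. L. Gardenghi, J. M. Mart\'inez, S. A. Santos, and Ph. L. Toint, ``Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models,'' \emph{Math. Program.}, vol. 163, 2017.

\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, vol. 184, 2020.

\bibitem{heintz} J. Heintz and C.-P. Schnorr, ``Testing polynomials which are easy to compute,'' in \emph{Proc. STOC}, 1980.

\bibitem{sontag} E. D. Sontag, ``For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification,'' \emph{J. Nonlinear Sci.}, vol. 12, 2002.

\bibitem{forbes} M. A. Forbes and A. Shpilka, ``A PSPACE construction of a hitting set for the closure of small algebraic circuits,'' in \emph{Proc. STOC}, 2018.

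\bibitem{kaltofen} E. Kaltofen and B. M. Trager, ``Computing with polynomials given by black boxes for their evaluations,'' \emph{J. Symbolic Comput.}, vol. 9, 1990.

\bibitem{ho} B. L. Ho and R. E. Kalman, ``Effective construction of linear state-variable models from input/output functions,'' \emph{Regelungstechnik}, vol. 14, 1966.

\bibitem{klivans} A. R. Klivans and A. Shpilka, ``Learning restricted models of arithmetic circuits,'' \emph{Theory of Computing}, vol. 2, pp. 185--206, 2006.

\bibitem{bpr} S. Basu, R. Pollack, and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed. Springer, 2006.

\bibitem{goldberg} P. W. Goldberg and M. R. Jerrum, ``Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers,'' \emph{Machine Learning}, vol. 18, 1995.

\bibitem{blumer} A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, ``Learnability and the Vapnik--Chervonenkis dimension,'' \emph{J. ACM}, vol. 36, 1989.

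\bibitem{brudnyi} Yu. A. Brudnyi and M. I. Ganzburg, ``On an extremal problem for polynomials in $n$ variables,'' \emph{Math. USSR Izv.}, vol. 7, 1973.

\end{thebibliography}

\end{document}
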